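# FINITE STATE MULTI-ARMED BANDIT PROBLEMS: THE AVERAGING NEEDED FOR OVERTAKING OPTIMALITY, AND UNDECIDABILITY FOR TWO IDENTICAL PROJECTS

Claude

*Autonomous unpublished manuscript*

Katehakis and Rothblum computed index policies for finite state bandits that are average-overtaking optimal. That criterion compares total rewards at a uniformly distributed horizon, and we determine which distributions can replace the uniform one. Let $H_k$ be random horizons with finite means that tend to infinity in probability. The index policies are optimal in every finite state bandit if and only if the total variation distance between $H_k$ and $H_k+1$ tends to zero. Otherwise, one fixed pair of two-state projects has no stationary optimal policy. For every moving average of fixed length with rational weights, including plain overtaking, we prove that the existence of an optimal policy is undecidable. This holds for two identical, irreducible, aperiodic projects with rational transition probabilities and rewards in $\{0,1,2,3\}$, even when the myopic rule is optimal for every discount factor.

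*AMS subject classifications.* 90C40, 90C39, 03D35, 40C05.

*Key words and phrases.* Bandit problems, overtaking optimality, Gittins index, summability, undecidability.

**1. Introduction.** Katehakis and Rothblum (1996) extended the index solution of finite state multi-armed bandit problems to criteria that involve no fixed interest rate. In particular, they showed that three Laurent coefficients of the Gittins indices determine an average-overtaking optimal policy. That criterion averages the expected total reward over the horizons $1,\dots,k$ and then lets $k$ grow. Here we ask how much of the averaging can be removed.

We first allow the horizon to have an arbitrary distribution with finite mean. The policies of Katehakis and Rothblum remain optimal in all finite state problems exactly when these distributions are asymptotically unaffected by a shift of one period. For instance, it is enough to average over the last $L_k$ horizons, however slowly $L_k$ tends to infinity. Whenever the condition fails, one and the same problem with two projects of two states each has no stationary optimal policy.

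Our main result concerns moving averages of fixed length with rational weights. Length one gives overtaking optimality. As optimal policies may then fail to exist, one could hope for a finite test, perhaps using more Laurent coefficients, that recognizes when the index policy is optimal. We show that there is no such test of any kind. From a polynomial with integer coefficients we construct an irreducible aperiodic project, and we consider two copies of it. The Gittins indices rank its states exactly as the one-step rewards do, so the myopic rule is optimal for all discount factors at once. If the polynomial has no zero in the nonnegative integers, the myopic rule is also optimal for the moving average. If it has a zero, no policy is optimal, even among randomized history-dependent ones.

For general Markov decision chains, Brown (1965) gave an aperiodic example with no overtaking optimal policy. Conditions for existence were studied by Denardo and Rothblum (1979) and Leizarowitz (1996); see also Nowak and Vega-Amaya (1999). Related computational work was done by Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [(2019), EXPTIME-completeness of finite horizon problems] and by Varonka and Watanabe [(2025), decidable cases of reachability under value iteration]. Constructions for general chains can assign arbitrary choices to each state. In our setting there are only two actions, they commute, and both run the same Markov chain.

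The shift condition is the strong regularity of Lorentz (1948). Renault and Venel (2017) imposed it on the weights of one-step rewards, rather than of total rewards. Its sufficiency in our setting follows from classical arguments, and our contribution there is its necessity.

Section 2 defines the criteria, and Section 3 develops tools for problems with two projects. The horizon distributions that admit stationary optimal policies are characterized in Section 4. Section 5 encodes Diophantine equations in a monotone recursion, and Section 6 realizes that recursion with two identical projects.

**2. Overtaking criteria for Markov decision chains.** Consider a Markov decision chain (MDC) with finite state space $S$, finitely many actions $a$, reward vectors $R_a$ and transition matrices $P_a$. Policies may be randomized and may depend on the history. Let $W_\pi(s,T)$ be the expected total reward of policy $\pi$ in periods $0,\dots,T-1$ from the initial state $s$. We write $x^+\equiv\max\{x,0\}$ and $x^-\equiv(-x)^+$. For vectors, maxima and inequalities are coordinatewise and $\|\cdot\|$ is the maximum norm. Also, $\mathbb N\equiv\{0,1,\dots\}$.

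A *horizon sequence* $H=(H_k)$ consists of $\mathbb N$-valued random variables with finite means that tend to infinity in probability. Put $w_k(T)\equiv\Pr(H_k=T)$. A policy $\pi^*$ is *$H$-optimal* if

$$\liminf_{k\to\infty}\sum_{T}w_k(T)\big[W_{\pi^*}(s,T)-W_\pi(s,T)\big]\ge0\quad\text{for each policy }\pi\text{ and each }s\in S.\tag{2.1}$$

The choice $H_k=k$ gives *overtaking optimality*, and $H_k$ uniform on $\{1,\dots,k\}$ gives *average-overtaking optimality*. We call $H$ *smooth* if

$$\lim_{k\to\infty}\sum_T|w_k(T+1)-w_k(T)|=0.\tag{2.2}$$

A *window of length $L$* is a rational probability vector $\lambda=(\lambda_0,\dots,\lambda_{L-1})$ with $\lambda_{L-1}>0$. We put $\lambda_n\equiv0$ for $n\ge L$. A policy is *$\lambda$-optimal* if it is $H$-optimal when $H_k=k-j$ with probability $\lambda_j$, for $k\ge L$.

We use the following known facts; see Veinott (1966), Denardo and Miller (1968) and Puterman [(1994), Chapter 10]. Let $g$ and $h$ be the optimal gain and the optimal bias. There is a vector $u$ such that, for each state $s$ and action $a$, the triple

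$$\big((g-P_ag)(s),\ (g+h-R_a-P_ah)(s),\ (h+u-P_au)(s)\big)\tag{2.3}$$

is lexicographically nonnegative. Each stationary average-overtaking optimal policy $\pi^*$ has gain $g$ and bias $h$. That is, for some vector $u^*$,

$$P_{\pi^*}g=g,\qquad g+h=R_{\pi^*}+P_{\pi^*}h,\qquad h+u^*=P_{\pi^*}u^*.\tag{2.4}$$

The next result adapts the standard argument for uniform horizons.

PROPOSITION 2.1 (Smooth horizon sequences). *If $H$ is smooth, then each stationary average-overtaking optimal policy of a finite MDC is $H$-optimal.*

PROOF. Summation by parts and (2.2) give

$$\sum_Tw_k(T)(c_T-c_{T+1})\to0\quad\text{for each bounded sequence }(c_T).\tag{2.5}$$

Fix $s$ and put $x_\pi(T)\equiv W_\pi(s,T)-Tg(s)-h(s)$. For $\pi^*$ as in (2.4), we have $x_{\pi^*}(T)=c_T-c_{T+1}$ with $c_T=(P_{\pi^*}^Tu^*)(s)$. Thus $\mathrm E\,x_{\pi^*}(H_k)\to0$, and it remains to show that $\limsup_k\mathrm E\,x_\pi(H_k)\le0$ for each $\pi$.

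Let $s_t$ be the state in period $t$ under $\pi$, and let $\gamma_t,\eta_t,\zeta_t$ be the expectations of the three entries of (2.3) in that period. Then

$$x_\pi(T)=\sum_{t<T}\big[\mathrm Eg(s_t)-g(s)\big]-\sum_{t<T}\eta_t-\mathrm Eh(s_T).$$

The numbers $\gamma_t=\mathrm Eg(s_t)-\mathrm Eg(s_{t+1})$ are nonnegative and summable. Since there are finitely many triples (2.3), $\eta_t\ge-C\gamma_t$ for a constant $C$. Hence $x_\pi(T)\to-\infty$ if some $\gamma_t$ is positive.

If all $\gamma_t$ vanish, then $\eta_t\ge0$ and, for $C$ large enough, $\zeta_t\ge-C\eta_t$. If $\sum\eta_t=\infty$, then again $x_\pi(T)\to-\infty$. In the remaining case $\eta_T\to0$ and

$$x_\pi(T)\le-\mathrm Eh(s_T)\le\mathrm Eu(s_T)-\mathrm Eu(s_{T+1})+C\eta_T,$$

so (2.5) applies. □

**3. Preliminaries on problems with two projects.** A multi-armed bandit problem (MABP) has finitely many projects. Project $i$ has a finite state space, a reward function $r_i$ and a transition matrix $P_i$. In each period exactly one project is activated. It pays the reward of its current state and makes a transition, while the other projects stay put.

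For a project with reward function $r$ and trajectory $(Y_t)$, we write the Gittins index at discount factor $\alpha$ as

$$\nu(x,\alpha)\equiv\sup_{\tau\ge1}\frac{\mathrm E_x\sum_{t<\tau}\alpha^tr(Y_t)}{\mathrm E_x\sum_{t<\tau}\alpha^t},\tag{3.1}$$

where $\tau$ ranges over stopping times. Always activating a project of largest index is $\alpha$-discount optimal [Gittins and Jones (1974)]. Katehakis and Rothblum [(1996), Theorem 4.3] expand $\nu/(1-\alpha)$ in powers of the interest rate. They show that a stationary policy that lexicographically maximizes the first three coefficients is average-overtaking optimal.

Consider two irreducible projects with stationary distributions $\mu_1,\mu_2$ and a common gain $g=\mu_1r_1=\mu_2r_2$. Let $\varphi_i$ be the solution of

$$\varphi_i-P_i\varphi_i=r_i-g,\qquad\min\varphi_i=0.$$

We call the projects *matched* if $\mu_1\varphi_1=\mu_2\varphi_2$, and we denote this number by $\kappa$. Identical irreducible projects are matched. With $(X_T,Y_T)$ as the state in period $T$, define

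$$F_\pi(s,T)\equiv\mathrm E\big[\varphi_1(X_T)+\varphi_2(Y_T)\big]-\kappa.$$

For $s=(x,y)$, telescoping gives

$$W_\pi(s,T)=Tg+\varphi_1(x)+\varphi_2(y)-\kappa-F_\pi(s,T).\tag{3.2}$$

So maximizing reward amounts to minimizing the bounded quantity $F_\pi$.

Next, choose $\chi_i$ with $\chi_i-P_i\chi_i=\varphi_i-\kappa$. The expected decrease of $\chi_1(X_T)+\chi_2(Y_T)$ in period $T$ is at most $F_\pi(s,T)$, because the idle project has $\varphi_i\ge0$. Hence, for each $\pi$ and $s$,

$$\liminf_{n\to\infty}\frac1n\sum_{T<n}F_\pi(s,T)\ge0.\tag{3.3}$$

Now let the projects be identical, with data $r,P,\mu,\varphi$, and fix a state $o$ with $\varphi(o)=0$. A *parking policy* is one that activates a project in state $o$ only when both projects are in state $o$. Given a window $\lambda$, define antisymmetric arrays by $D_0\equiv0$ and

$$D_{n+1}(x,y)\equiv\lambda_n[r(x)-r(y)]+\sum_zP(x,z)D_n^+(z,y)-\sum_zP(y,z)D_n^+(z,x).\tag{3.4}$$

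A recursion of this type for the advantage of one arm over the other was used by Berry (1972).

PROPOSITION 3.1 (Existence of optimal policies for identical projects). *Consider two identical, irreducible, aperiodic projects and a window $\lambda$. If $D_n(x,o)\ge0$ for all $n$ and $x$, then each parking policy is $\lambda$-optimal. Otherwise, no policy is $\lambda$-optimal.*

PROOF. Give the weight $\omega_n\equiv\lambda_0+\dots+\lambda_{n-1}$ to a reward received when $n$ periods remain. The optimal weighted rewards are symmetric in the two projects and satisfy $V_0=0$ and

$$V_n(x,y)=\max\{Q_n(x,y),Q_n(y,x)\},\qquad Q_n(x,y)\equiv\omega_nr(x)+\sum_zP(x,z)V_{n-1}(z,y).$$

We claim that $D_n(x,y)=Q_n(x,y)-Q_n(y,x)$. This holds for $n=1$. If it holds for $n$, then $V_n(z,y)=Q_n(y,z)+D_n^+(z,y)$, and so

$$Q_{n+1}(x,y)=\omega_{n+1}r(x)+\omega_nr(y)+\sum_{z,z'}P(x,z)P(y,z')V_{n-1}(z',z)+\sum_zP(x,z)D_n^+(z,y).$$

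The double sum is symmetric in $x$ and $y$, so subtraction yields (3.4) and proves the claim.

For $n\ge L$, the weighted $n$-period reward of $\pi$ is $\sum_j\lambda_jW_\pi(s,n-j)$. By (3.2), maximizing it is the same as minimizing

$$\bar F_\pi(s,n)\equiv\sum_j\lambda_jF_\pi(s,n-j).$$

Let $\bar F(s,n)$ denote the minimum.

Under a parking policy some project reaches $o$ in an almost surely finite time. From then on the unordered pair of states is $\{o,Z_t\}$, where $Z_t$ moves according to $P$. By aperiodicity the law of $Z_t$ tends to $\mu$, and therefore $\bar F_\pi(s,n)\to0$. The same is true of any policy that parks from some fixed period on. In particular, $\limsup_n\bar F(s,n)\le0$ for each $s$.

Suppose that $D_n(x,o)\ge0$ for all $n$ and $x$. From $(o,o)$, a parking policy then uses only maximizing actions, so $\bar F((o,o),n)\to0$. Given $s$, irreducibility provides a policy that leads from $(o,o)$ to $s$ in some fixed number $j$ of periods with probability $q>0$. Thus

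$$\bar F((o,o),n+j)\le q\bar F(s,n)+(1-q)\max_{s'}\bar F(s',n).$$

It follows that $\liminf_n\bar F(s,n)\ge0$. Hence parking policies are $\lambda$-optimal.

Suppose instead that $D_m(x,o)<0$. Let $\pi_0$ be a stationary parking policy. From the pair $\{x,o\}$, an optimal $m$-period plan earns a weighted reward exceeding that of $\pi_0$ by some $\eta>0$. Fix any policy $\pi$ and any state $s$. By (3.3), there is an infinite set $\mathcal N$ along which $\bar F_\pi(s,n)$ has a nonnegative limit.

We construct policies $\pi_i$ that follow $\pi_0$ from period $n_i$ on, starting with $n_0=0$. Given $\pi_{i-1}$, choose $n_i\in\mathcal N$ with $n_i\ge n_{i-1}+m+L$. Take it so large that $\bar F_{\pi_{i-1}}(s,n_i)\le\eta\mu(x)/4$ and that, under $\pi_{i-1}$, the pair in period $n_i-m$ is $\{x,o\}$ with probability at least $\mu(x)/2$. Obtain $\pi_i$ from $\pi_{i-1}$ by using the optimal $m$-period plan on that event. Then

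$$\bar F_{\pi_i}(s,n_i)\le-\eta\mu(x)/4.$$

The policy that agrees with each $\pi_i$ before period $n_i$ satisfies all of these inequalities. Comparison with it shows that $\pi$ is not $\lambda$-optimal. □

**4. Horizon sequences that admit stationary optimal policies.** Let $\mathcal B$ be the following MABP. Both of its projects have states $-1$ and $1$. Project 1 pays $x$ in state $x$, and its next state is uniformly distributed. Project 2 pays $2y$ in state $y$ and moves to $-y$.

THEOREM 4.1 (Characterization of the admissible horizon sequences). *For a horizon sequence $H$, the following are equivalent.*

(a) *$H$ is smooth.*

(b) *In every finite state MABP, each stationary average-overtaking optimal policy is $H$-optimal.*

(c) *The problem $\mathcal B$ has a stationary $H$-optimal policy.*

PROOF. Proposition 2.1 shows that (a) implies (b). Since stationary average-overtaking optimal policies exist, (b) implies (c). We assume that (a) fails and show that (c) fails.

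The projects of $\mathcal B$ are matched, with $g=0$, $\varphi_i(x)=x+1$ and $\kappa=1$. Hence $F_\pi(s,T)=\mathrm E(X_T+Y_T)+1$.

Let $B\subset\{2,3,\dots\}$ be a set whose elements differ by at least 3. In period $t$, let the policy $\pi_B$ activate project 2 if $Y_t=1$, or if $t\in B$ and $X_t=-1$. Otherwise it activates project 1. From every initial state, $X_2$ is uniform and $Y_2=-1$. Activating project 1 preserves this law. If the law holds at $t\in B$, then

$$F_{\pi_B}(s,t+1)=\tfrac12,\qquad F_{\pi_B}(s,t+2)=-\tfrac12,$$

and the law holds again at $t+3$. At all other times $T\ge2$ we have $F_{\pi_B}(s,T)=0$. So, with $\Delta_k(t)\equiv w_k(t+2)-w_k(t+1)$,

$$\mathrm EF_{\pi_B}(s,H_k)=-\tfrac12\sum_{t\in B}\Delta_k(t)+o(1).\tag{4.1}$$

The sequences $\Delta_k$ are absolutely summable and tend to zero pointwise, and their sums $-w_k(1)$ tend to zero. As (2.2) fails, there is an $\eta>0$ such that $\sum_t\Delta_k(t)^+>2\eta$ for infinitely many $k$. Among these we can choose $k_1<k_2<\cdots$, together with finite intervals $I_j\subset\{2,3,\dots\}$ at mutual distance at least 3, so that

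$$\sum_{t\notin I_j}|\Delta_{k_j}(t)|\le\eta/j.$$

Some residue class modulo 3 in $I_j$ contributes at least $\eta/3$ to $\sum_t\Delta_{k_j}(t)^+$. Let $B_j$ consist of the members of that class with $\Delta_{k_j}(t)>0$, and take $B\equiv\bigcup_jB_j$. By (4.1),

$$\limsup_{j\to\infty}\mathrm EF_{\pi_B}(s,H_{k_j})\le-\eta/6\quad\text{for each }s.\tag{4.2}$$

An $H$-optimal policy $\pi$ would also satisfy (4.2). If $\pi$ is stationary, average $F_\pi(s,T)$ over $s$ with respect to an invariant distribution of the chain that $\pi$ induces. The average does not depend on $T$, and it is nonnegative by (3.3). This contradicts (4.2) for $\pi$. □

For example, the uniform distributions on the last $L_k$ horizons up to $k$, where $1\le L_k\le k$, are smooth exactly when $L_k\to\infty$. We now turn to windows of fixed length.

**5. Monotone recursions.** This section produces a recursion that has the form of one column of (3.4) and is bounded exactly when a given polynomial has no zero.

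The first lemma represents signed numbers by their deviations from a common offset, a device used by Balaji et al. (2019). For our purpose the offset must itself remain bounded, although each maximization adds to it. We arrange this by subtracting each addition in advance.

LEMMA 5.1. *From an integer polynomial $p$ in $d\ge1$ variables, of degree at most $\Delta$, one can compute nonnegative rational square matrices $M_1,\dots,M_m$, a rational vector $v_0$ and an integer $C\ge\|v_0\|$ such that the sequence*

$$v_{t+1}=\max_{1\le a\le m}M_av_t\tag{5.1}$$

*has the following properties. If $p$ has no zero in $\mathbb N^d$, then $\|v_t\|\le C$ for all $t$. Otherwise, each coordinate of $v_t$ tends to $+\infty$. The number and the size of the matrices depend only on $d$ and $\Delta$.*

PROOF. *Enumeration.* We use counters $n_0,\dots,n_d$, which start at 0, and a level $k$, which starts at 1. Put $q_0(t)\equiv t$ and $q_i(t)\equiv ik(t)$ for $1\le i\le d$. Let $f_i(t)$ be 1 if $n_i(t)=0$, and 0 otherwise. The updates are

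$$n_i(t+1)=\begin{cases}q_i(t),&f_i(t)=1,\\ n_i(t)-1,&f_i(t)=0,\end{cases}\qquad k(t+1)=k(t)+f_0(t).\tag{5.2}$$

Counter 0 vanishes at the times $2^j-1$, so the level equals $k\ge2$ for $2^{k-2}$ consecutive times. During those times, $n_i$ lies in $\{0,\dots,ik\}$ and decreases by one modulo $ik+1$ at each step, for $1\le i\le d$.

If $d!$ divides $k$, these moduli are pairwise coprime. Indeed, a common divisor of $ik+1$ and $jk+1$, with $i<j$, is prime to $k$. It therefore divides $j-i$, which divides $k$, and so it equals 1. For large $k$ the product of the moduli is less than $2^{k-2}$. By the Chinese remainder theorem, $n(t)\equiv(n_1(t),\dots,n_d(t))$ visits every point of $\mathbb N^d$.

*Linear encoding.* Put $c\equiv d+1$, $K\equiv8c$ and $B\equiv33c$. Let $y_t$ list the monomials of degree at most $2\Delta$ in $n_1(t),\dots,n_d(t),k(t)$. For each fixed $f\in\{0,1\}^c$, the update (5.2) of these variables is affine. Hence $y_{t+1}=N_{f(t)}y_t$ for integer matrices $N_f$. Let the positive integer $\Lambda$ bound all their absolute row sums, and let $z_t$ have the coordinates

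$$1,\qquad2^{-n_i(t)},\ 2^{-q_i(t)},\ B^{-q_i(t)}\quad(0\le i\le d),\qquad\Lambda^{-t}y_t.$$

Then $\|z_t\|\le1$. In one step, $2^{-n_i}$ is doubled or is replaced by $2^{-q_i}$. The coordinates $2^{-q_i}$ and $B^{-q_i}$ are multiplied by factors at most 1 that depend only on $i$ and $f(t)$. So $z_{t+1}=G_{f(t)}z_t$ for rational matrices $G_f$ whose absolute row sums are at most 2.

For a linear form, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. There are linear forms $I_f$, $Y_f$ and $Z$, with norms at most $7c$, $c$ and $1$, such that

$$I_f(z_t)=\sum_{i=0}^df_i\big(4\cdot2^{-n_i(t)}-3\big),\qquad Y_f(z_t)=\sum_{i=0}^df_iB^{-q_i(t)},\qquad Z(z_t)=\eta\Lambda^{-t}\big(1-p(n(t))^2\big).$$

Here $\eta$ is a small positive rational. Note that $Z(z_t)>0$ exactly when $p(n(t))=0$. Also, $4\cdot2^{-n}-3$ equals 1 for $n=0$ and is at most $-1$ for $n\ge1$. Therefore

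$$I_{f(t)}(z_t)=\sum_if_i(t),\qquad I_f(z_t)\le I_{f(t)}(z_t)-1\quad\text{for }f\ne f(t).\tag{5.3}$$

*The offset.* Define

$$\Theta_0\equiv0,\qquad\Theta_{t+1}\equiv B\Theta_t+Z(z_t)^+,\qquad J_t\equiv\Theta_t-\sum_{i=0}^dB^{-n_i(t)}.$$

If $f_i(t)=0$, the term $-B^{-n_i}$ is multiplied by $B$ in the next step. If $f_i(t)=1$, it changes from $-1$ to $B(-1)+B-B^{-q_i(t)}$. Consequently,

$$J_{t+1}=BJ_t+BI_{f(t)}(z_t)-Y_{f(t)}(z_t)+Z(z_t)^+.\tag{5.4}$$

For each coordinate $j$ of $z_t$ and each sign, put $v_t(j,\pm)\equiv J_t\pm Kz_t(j)$. For $a=(f,\theta)\in\{0,1\}^c\times\{0,1\}$, define the linear form

$$\ell_{a,j,\pm}(z)\equiv BI_f(z)-Y_f(z)+\theta Z(z)\pm K(G_fz)(j).$$

At $z=z_t$, replacing $f(t)$ by another $f$ lowers the first term by at least $B$, by (5.3). It raises the remaining terms by at most $c+4K=B$. Thus $f(t)$ is a maximizer, and (5.4) gives

$$v_{t+1}(j,\pm)=\max_a\big[BJ_t+\ell_{a,j,\pm}(z_t)\big].$$

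Each of these forms $\ell(z)=\sum_i\ell_iz(i)$ satisfies $\|\ell\|_1\le7cB+c+1+2K\le KB$. Hence all coefficients on the right of the identity

$$BJ_t+\ell(z_t)=\sum_i\frac{\ell_i^+v_t(i,+)+\ell_i^-v_t(i,-)}K+\Big(B-\frac{\|\ell\|_1}K\Big)\frac{v_t(1,+)+v_t(1,-)}2$$

are nonnegative. They define the rows of the matrices $M_a$, and (5.1) follows.

Take $C\equiv c+K$. Then $\|v_t\|\le C$ whenever $\Theta_t=0$. This covers $t=0$, and it covers all $t$ if $p$ has no zero. If $p$ has a zero, then $Z(z_t)>0$ for some $t$. In that case $\Theta_t\to\infty$, while $v_t(j,\pm)\ge\Theta_t-C$. □

The maximum in (5.1) compares arbitrary linear forms. We next replace it by a comparison of one linear form with half of the previous value of the same coordinate.

LEMMA 5.2. *From $p$ as in Lemma 5.1 and an integer $L\ge1$, one can compute a nonnegative rational square matrix $A$, rational vectors $b$ and $e_0$, and an integer $C'\ge1$ such that the sequence*

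$$e_{t+1}=Ae_t^+-\tfrac12e_t^-+\tfrac12b\tag{5.5}$$

*has the following properties. The vectors $e_0,\dots,e_{L-1}$ are strictly positive. If $p$ has no zero in $\mathbb N^d$, then $\|e_t\|\le C'$ for all $t$. Otherwise, $\sup_t\|e_t^+\|=\infty$. The size of $A$ depends only on $d$, $\Delta$ and $L$.*

PROOF. *A periodic system.* Take the data of Lemma 5.1 and put $\tau\equiv L+m+2$. For each coordinate $j$ of $v_0$, introduce nodes $(j,0),\dots,(j,\tau-1)$, and call $(j,\tau-1)$ a *gate*. Define a nonnegative matrix $A_0$ by

$$\begin{aligned}(A_0\xi)(j,0)&=\xi(j,\tau-1),\\ (A_0\xi)(j,i)&=\xi(j,i-1)\qquad(1\le i\le\tau-2),\\ (A_0\xi)(j,\tau-1)&=\sum_{a=1}^m2^{m-a}\sum_{j'}M_a(j,j')\,\xi(j',L+a).\end{aligned}$$

Call $t$ *special* if $t$ modulo $\tau$ lies in $\{L+2,\dots,L+m\}$. Let $\xi_0$ equal $v_0$ on the nodes $(\cdot,0)$ and vanish elsewhere. Let $\xi_{t+1}=A_0\xi_t$, except that at special times

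$$\xi_{t+1}(j,0)=\tfrac12\xi_t(j,0),\qquad\xi_{t+1}(j,\tau-1)=\max\big\{\tfrac12\xi_t(j,\tau-1),\ (A_0\xi_t)(j,\tau-1)\big\}.$$

We claim that $\xi_{k\tau}$ equals $v_k$ on the nodes $(\cdot,0)$ and vanishes elsewhere. Assume this for $k$, and follow one period. At time $k\tau+i$, with $0\le i\le\tau-2$, the nodes $(\cdot,i)$ carry $v_k$ and the other nodes that are not gates vanish. The gates vanish for $i\le L+1$. For $i=L+a+1$, with $1\le a\le m$, they carry

$$2^{m-a}\max_{a'\le a}M_{a'}v_k.$$

The exception at special times keeps the intermediate maxima out of the nodes $(\cdot,0)$. At $i=\tau-1$ the gates carry $v_{k+1}$ and all other nodes vanish. One more step proves the claim for $k+1$.

This description yields a computable integer $\Gamma>0$ such that

$$\|A_0\xi_t-\tfrac12\xi_t\|<\Gamma\quad\text{whenever }k\tau\le t<(k+1)\tau\text{ and }\|v_k\|\le C.\tag{5.6}$$

*Enforcing the exceptions.* Let $\gamma_t$ equal $\Gamma$ at each node, except that $\gamma_t(j,0)=-\Gamma$ and $\gamma_t(j,\tau-1)=0$ at special times. Let $\psi_t$ be the unique $\tau$-periodic solution of $\psi_{t+1}=\frac12\psi_t+\gamma_t^+$, and put $b_t\equiv\gamma_t+\frac12\psi_t-A_0\psi_t$. Define

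$$U_0\equiv\psi_0+\xi_0,\qquad U_{t+1}\equiv\max\{\tfrac12U_t,\ A_0U_t+b_t\}.$$

The difference $\xi_t'\equiv U_t-\psi_t$ satisfies

$$\xi_{t+1}'=\max\{\tfrac12\xi_t'-\gamma_t^+,\ A_0\xi_t'-\gamma_t^-\}.$$

By induction and monotonicity, $\xi_t'\ge\xi_t$ for all $t$. By (5.6), equality holds throughout the first period, and it holds for all $t$ if $p$ has no zero.

*Removing the dependence on time.* Add nodes $c_i$, indexed modulo $\tau$. Let $U_0(c_0)\equiv3$, and let $U_0(c_i)\equiv2$ for $i\ne0$. Extend $A_0$ to a matrix $A$, and define $b$, as follows. On the new nodes, $(AU)(c_i)\equiv U(c_{i-1})$ and $b(c_i)\equiv0$. For an old node $x$,

$$A(x,c_i)\equiv b_i(x)-\min_tb_t(x),\qquad b(x)\equiv\min_tb_t(x)-2\sum_iA(x,c_i).$$

Consider the recursion

$$U_{t+1}=\max\{\tfrac12U_t,\ AU_t+b\}.\tag{5.7}$$

Under it, $U_t(c_i)$ is 3 if $t\equiv i$ modulo $\tau$ and is 2 otherwise. It follows that $AU_t+b=A_0U_t+b_t$ on the old nodes, so their values are the same as before.

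Put $e_t\equiv AU_t+b-\frac12U_t$. Then (5.7) can be written in two ways:

$$U_{t+1}=\tfrac12U_t+e_t^+=AU_t+b+e_t^-.\tag{5.8}$$

Substituting the first expression in $AU_{t+1}$ and the second in $\frac12U_{t+1}$ gives (5.5).

On the new nodes, $\frac12\le e_t\le2$. On the old nodes, $e_t=\gamma_t+A_0\xi_t'-\frac12\xi_t'$. The times $t<L$ are not special, so (5.6) gives $e_t>0$ for them. If $p$ has no zero, (5.6) also gives $\|e_t\|\le C'\equiv2\Gamma+2$ for all $t$. If $p$ has a zero, then $U_{k\tau}(j,0)\ge\psi_0(j,0)+v_k(j)\to\infty$. By the first equality of (5.8), $e_t^+$ is then unbounded. □

**6. Fixed windows and identical projects.** A policy is *myopic* if it always activates a project whose current reward is largest.

THEOREM 6.1 (Encoding a polynomial in two identical projects). *From a window $\lambda$ of length $L$ and an integer polynomial $p$ in $d$ variables, of degree at most $\Delta$, one can compute an irreducible aperiodic project with rational transition probabilities and rewards in $\{0,1,2,3\}$. Its number of states depends only on $d$, $\Delta$ and $L$, and the MABP formed by two copies of it has the following properties.*

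(a) *Each myopic policy is $\alpha$-discount optimal for all $0<\alpha<1$.*

(b) *If $p$ has no zero in $\mathbb N^d$, then each myopic policy is $\lambda$-optimal.*

(c) *If $p$ has a zero in $\mathbb N^d$, then no policy is $\lambda$-optimal.*

PROOF. *Choice of parameters.* Take $A,b,e_t,C'$ from Lemma 5.2 and let $\Psi(u)\equiv Au+\frac12b$. Then $\Psi^j(e_0)=e_j>0$ for $j<L$. Fix an integer $\beta\ge2$ with $\frac12b+\beta e_0>2e_0$. For a rational $\varepsilon>0$, define

$$\sigma_0\equiv0,\qquad\sigma_{n+1}\equiv\lambda_n+\varepsilon\sigma_n.$$

Note that $\sigma_n>0$ for $n\ge L$. Consider the following linear system for a vector $\zeta$:

$$\sum_{j<L}\lambda_{L-1-j}\,\varepsilon^j\,\Psi^j(\zeta)=\sigma_Le_0.\tag{6.1}$$

At $\varepsilon=0$ it reads $\lambda_{L-1}\zeta=\lambda_{L-1}e_0$. So for small $\varepsilon$ it has a unique solution, which is rational and tends to $e_0$ as $\varepsilon\to0$. In particular, for small $\varepsilon$,

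$$\zeta_j\equiv\Psi^j(\zeta)>0\quad(j<L),\qquad\tfrac12b+\beta\zeta\ge2\zeta.\tag{6.2}$$

Add a node $*$ to the nodes of $A$, and call the resulting set $X$. Extend $\zeta$, each $\zeta_j$ and each $e_t$ by the value 1 at $*$. Extend $A$ to a nonnegative matrix $\hat A$ by

$$\hat A(x,*)\equiv\tfrac12b(x)+\beta\zeta(x),\qquad\hat A(*,x)\equiv0\quad(x\ne*),\qquad\hat A(*,*)\equiv1+\beta.$$

Then $\hat A\zeta\ge2\zeta$, and on all of $X$,

$$\zeta_{j+1}=\hat A\zeta_j-\beta\zeta,\qquad e_{t+1}=\hat Ae_t^+-\tfrac12e_t^--\beta\zeta.\tag{6.3}$$

Take $\varepsilon$ so small that, in addition, $\varepsilon\hat A\zeta\le\frac14\zeta$ and $\varepsilon(\beta+\frac12)\le\frac14$. All of the requirements hold for sufficiently small $\varepsilon$ and can be checked exactly, so a suitable value is found by repeated halving.

Finally, choose an integer $C''\ge2$ such that $\zeta_j(x)\le C''\zeta(x)$ and $C'\le C''\zeta(x)$ for all $j<L$ and $x\in X$. Put $\delta\equiv1/[(|X|+2)C'']$.

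*The project.* Its states are the elements of $X$ and three further states $o$, $\mathrm{lo}$ and $\mathrm{hi}$. The table lists the transitions into states other than $o$. All remaining probability leads to $o$.

| State | Reward | Transitions |
|---|---|---|
| $\mathrm{hi}$ | 3 | to $\mathrm{hi}$ with probability $\varepsilon$ |
| $x\in X$ | 2 | to $x'\in X$ with probability $\varepsilon\hat A(x,x')\zeta(x')/\zeta(x)$ |
| $\mathrm{lo}$ | 1 | to $\mathrm{lo}$ with probability $\varepsilon/2$, to $\mathrm{hi}$ with probability $\varepsilon\beta$ |
| $o$ | 0 | to each other state with probability $\varepsilon\delta$ |

Each state moves to $o$ with probability at least $\frac34$, and $o$ can move to each state. So the project is irreducible and aperiodic, and its gain satisfies $g\le\frac34$. For $y\ne o$, the difference $\varphi(y)-\varphi(o)$ is the expected sum of $r-g$ before the first visit to $o$, which is positive. Hence $\varphi(o)=0$, and Proposition 3.1 applies with this $o$. Myopic policies are parking policies.

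*Proof of* (a). Rewards are nonnegative, and from any state the expected reward of the next state is at most $\frac34$. For a stopping time $\tau$ and $t\ge1$, it follows that

$$\mathrm E\big[r(Y_t);\tau>t\big]\le\mathrm E\big[r(Y_t);\tau>t-1\big]\le\tfrac34\Pr(\tau>t-1).$$

So (3.1) gives $r(y)\le\nu(y,\alpha)\le r(y)+\frac34$ for each state $y$.

From $x\in X$, all rewards equal 2 until $o$ is reached, and $\nu(o,\alpha)<2$. Hence $\mathrm E_x\sum_{t<\tau}\alpha^t[r(Y_t)-2]\le0$ for each $\tau$, and $\nu(x,\alpha)=2$. Thus the Gittins index orders the states exactly as $r$ does, including ties. This proves (a).

*The arrays $D_n$.* Put $R_n(y)\equiv D_n(y,o)$ for $y\ne o$. Suppose that $R_0,\dots,R_n$ are nonnegative. By antisymmetry, the terms with $z=o$ then vanish in the first $n+1$ steps of (3.4). Induction on those steps gives, for $x,x'\in X$,

$$D_n(x,x')=0,\qquad D_n(\mathrm{hi},x)=\sigma_n,\qquad D_n(\mathrm{hi},\mathrm{lo})=2\sigma_n.\tag{6.4}$$

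Put $u_n(x)\equiv\zeta(x)D_n(x,\mathrm{lo})$ for $x\in X$. In the same steps, (3.4) and (6.4) give

$$u_{n+1}=\lambda_n\zeta+\varepsilon\big(\hat Au_n^+-\tfrac12u_n^--\beta\sigma_n\zeta\big).$$

By (6.2) and (6.3), the solution is

$$u_n=\sum_{j<n}\lambda_{n-1-j}\,\varepsilon^j\zeta_j\quad(n\le L),\qquad u_n=\sigma_ne_{n-L}\quad(n\ge L),\tag{6.5}$$

where the two expressions agree at $n=L$ by (6.1). Thus the column of $\mathrm{lo}$ reproduces the recursion of Lemma 5.2. For the column of $o$, (3.4) becomes

$$R_{n+1}(y)=\lambda_nr(y)+\sum_{z\ne o}P(y,z)R_n(z)-\varepsilon\delta\sum_{z\ne o}D_n^+(z,y).\tag{6.6}$$

For $y=\mathrm{hi}$ the last sum vanishes, so $R_n(\mathrm{hi})=3\sigma_n$ and $R_{n+1}(\mathrm{hi})=3\sigma_{n+1}$.

*Proof of* (b). Suppose that $p$ has no zero. We show by induction that $R_n(y)\ge\sigma_n$ for all $y\ne o$. This is clear for $n=0$. Assume it through $n$, so that (6.4)–(6.6) are available.

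The choice of $C''$ gives $|D_n(z,y)|\le C''\sigma_n$ for $y,z\ne o$. Hence the term subtracted in (6.6) is at most $\varepsilon\sigma_n$. For $y\in X\cup\{\mathrm{lo}\}$ we have $\sum_{z\ne o}P(y,z)\ge2\varepsilon$, because $\hat A\zeta\ge2\zeta$ and $\beta\ge2$. Therefore

$$R_{n+1}(y)\ge\lambda_n+2\varepsilon\sigma_n-\varepsilon\sigma_n=\sigma_{n+1}.$$

The state $\mathrm{hi}$ was treated above. This completes the induction, and Proposition 3.1 yields (b).

*Proof of* (c). Suppose that a $\lambda$-optimal policy exists. By Proposition 3.1, $R_n\ge0$ for all $n$, so (6.4)–(6.6) hold for all $n$. From

$$R_{n+1}(\mathrm{lo})\le\lambda_n+\tfrac12\varepsilon R_n(\mathrm{lo})+3\varepsilon\beta\sigma_n$$

we obtain $R_n(\mathrm{lo})\le6\beta\sigma_n$ by induction. Now take $n\ge L$ and $x\in X$, and retain the term $z=x$ of the last sum in (6.6). By (6.5),

$$0\le R_{n+1}(\mathrm{lo})\le\varepsilon\sigma_n\Big(6\beta-\delta\,\frac{e_{n-L}^+(x)}{\zeta(x)}\Big).$$

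Since $\sigma_n>0$, the sequence $e_t^+$ is bounded. By Lemma 5.2, $p$ has no zero. □

We combine Theorem 6.1 with the Davis–Putnam–Robinson–Matiyasevich theorem; see Matiyasevich (1993). It provides a fixed integer polynomial $p(a,x_1,\dots,x_d)$ such that $p(a,\cdot)$ has a zero in $\mathbb N^d$ if and only if the $a$th Turing machine halts on empty input. A decision problem is *$\Pi^0_1$-complete* if it and the nonhalting problem can be computably reduced to each other.

THEOREM 6.2 (Undecidability for fixed windows). *Fix a window $\lambda$ of length $L$. Given an irreducible aperiodic finite state project with rational data, the problem of deciding whether two copies of it admit a $\lambda$-optimal policy is $\Pi^0_1$-complete. It remains undecidable when the number of states is a constant depending only on $L$, the rewards lie in $\{0,1,2,3\}$, and myopic policies are optimal for every discount factor.*

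PROOF. The state $o$ and each array $D_n$ can be computed from the data. By Proposition 3.1, an optimal policy exists exactly when the search for a negative entry $D_n(x,o)$ does not halt. Conversely, apply Theorem 6.1 to the polynomials $p(a,\cdot)$. They have the same number of variables and a common bound on their degrees. The resulting problem has a $\lambda$-optimal policy exactly when the $a$th machine does not halt. □

Taking $L=1$ gives the undecidability of overtaking optimality for two identical projects. The obstacle lies in deciding existence. By Proposition 3.1, any parking policy is optimal whenever some policy is.

In the problems of Theorem 6.1, the sensitive-discount optimal index policies of Katehakis and Rothblum are myopic. By Theorem 4.1, they are optimal for uniform moving averages whose lengths tend to infinity, however slowly. For each fixed length, no algorithm decides whether they are optimal. We make no claim about decidability for horizon sequences that are neither smooth nor given by a fixed window.

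## REFERENCES

BALAJI, N., KIEFER, S., NOVOTNÝ, P., PÉREZ, G. A. and SHIRMOHAMMADI, M. (2019). On the complexity of value iteration. In *Proceedings of ICALP 2019*. arXiv:1807.04920.

BERRY, D. A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* **43** 871–897.

BROWN, B. W. (1965). On the iterative method of dynamic programming on a finite space discrete time Markov process. *Ann. Math. Statist.* **36** 1279–1285.

DENARDO, E. V. and MILLER, B. L. (1968). An optimality condition for discrete dynamic programming with no discounting. *Ann. Math. Statist.* **39** 1220–1227.

DENARDO, E. V. and ROTHBLUM, U. G. (1979). Overtaking optimality for Markov decision chains. *Math. Oper. Res.* **4** 144–152.

GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani, K. Sarkadi and I. Vincze, eds.) 241–266. North-Holland, Amsterdam.

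KATEHAKIS, M. N. and ROTHBLUM, U. G. (1996). Finite state multi-armed bandit problems: sensitive-discount, average-reward and average-overtaking optimality. *Ann. Appl. Probab.* **6** 1024–1034.

LEIZAROWITZ, A. (1996). Overtaking and almost-sure optimality for infinite horizon Markov decision processes. *Math. Oper. Res.* **21** 158–181.

LORENTZ, G. G. (1948). A contribution to the theory of divergent sequences. *Acta Math.* **80** 167–190.

MATIYASEVICH, Y. V. (1993). *Hilbert's Tenth Problem.* MIT Press, Cambridge, MA.

NOWAK, A. S. and VEGA-AMAYA, O. (1999). A counterexample on overtaking optimality. *Math. Methods Oper. Res.* **49** 435–439.

PUTERMAN, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, New York.

RENAULT, J. and VENEL, X. (2017). Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. *Math. Oper. Res.* **42** 349–376.

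VARONKA, A. and WATANABE, K. (2025). On piecewise affine reachability with Bellman operators. arXiv:2502.19923.

VEINOTT, A. F., JR. (1966). On finding optimal policies in discrete dynamic programming with no discounting. *Ann. Math. Statist.* **37** 1284–1294.
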